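# The Symmetric Gaussian Interference Channel with a Common Message: A Converse without the Entropy Power Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the symmetric two-user Gaussian interference channel with cross gain $c\ge0$, power $P>0$, unit noise, and a common message that both transmitters know and both receivers decode. Geng and Liu bounded its sum capacity and showed that, under low interference, it is optimal to drop the common message and treat interference as noise. We give a short proof of these results in which subadditivity of entropy replaces the entropy power inequality. The proof also shows that this scheme, with full-power Gaussian codebooks, attains the sum capacity if and only if $(1+c)^2(1+c^2P)\le2$.

## I. Introduction

The capacity region of the two-user Gaussian interference channel is known under strong interference [1], and to within one bit in general [2]. Under sufficiently low interference, treating interference as noise attains the sum capacity [3]–[5]. Tan and Jafar [6] recently enlarged the range in which this is known. With a common message, the capacity region is again known to within one bit [7].

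For the symmetric channel with a common message, Geng and Liu [8] proved an upper bound on the sum capacity, gave conditions under which it is tight, and found a region in which the common message brings no gain. Their converse applies the conditional entropy power inequality four times and maximizes the resulting function. They then choose a genie for each division of power between common and private signals, optimize that division, and compare two parameter regions through a polynomial of degree six.

In this paper we prove all three results by a shorter route, based on two observations.

1. The two entropies that must be bounded from below belong to noisy copies of the same genie signal. If the copies are made by adding and subtracting one Gaussian vector, subadditivity gives the required bound.
2. For one suitable genie, correlation between the inputs raises one variance bound and lowers another by the same fraction. Their product cannot increase, so the capacity formula needs no optimization over divisions of power.

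We obtain that the sum capacity equals $\log\bigl(1+P/(1+c^2P)\bigr)$ exactly when

$$(1+c)^2(1+c^2P)\le2. \tag{1}$$

In [8, Lemma 7], inequality (1) appears in expanded form as a condition for monotonicity of an achievable rate. The capacity formula is stated there for a smaller region.

The genie signals and the matching condition on their noise come from [2]–[5]. The combination of Fano inequalities, the symmetrization and the achievable scheme are those of [8]. Adding and subtracting the same Gaussian noise is known in statistics as data fission [9], and the use of artificial noise to create independence in a converse goes back at least to Ozarow [10]. For the channel without a common message, the converse in [6] also uses auxiliary observations that become independent under Gaussian inputs, within a many-step limiting argument.

### A. Organization

Section II fixes the model. Section III proves an entropy bound and deduces the upper bound of [8]. Section IV shows that the latter is tight under (1). Section V proves the capacity formula, and Section VI concludes. The converse in Section V needs only Theorem 1 and Lemma 5.

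## II. System Model

Throughout, $k\in\{1,2\}$, $j=3-k$, and logarithms are natural. Fix $c\ge0$ and $P>0$. Over a block of length $n$, receiver $k$ observes

$$Y_k=X_k+cX_j+Z_k, \tag{2}$$

where $Z_k$ is a standard Gaussian vector in $\mathbb R^n$, independent of the messages. The messages $W_0,W_1,W_2$ are independent and uniform, with rates $R_0,R_1,R_2$. The input $X_k$ is a function of $(W_0,W_k)$, and receiver $k$ must decode $(W_0,W_k)$.

The *power* of a random vector $V$ is $\frac1nE\|V\|^2$, and the *correlation* of $V$ and $V'$ is $\frac1nE\langle V,V'\rangle$. Each input has power at most $P$. The sum capacity $C$ is the supremum of $R=R_0+R_1+R_2$ over sequences of codes with vanishing error probability.

Write $M_k=E[X_k\mid W_0]$. The inputs are independent given $W_0$, so $X_1-M_1$ and $X_2-M_2$ have zero correlation with each other and with every function of $W_0$.

Besides Fano's inequality and the elementary rules for entropy, the converse uses only the Gaussian maximum entropy bound [11]. For any side information $T$ and any estimate $\psi(T)$ of $V$, it gives

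$$h(V\mid T)\le h\bigl(V-\psi(T)\bigr)\le\frac n2\log\Bigl(\frac{2\pi e}{n}E\|V-\psi(T)\|^2\Bigr). \tag{3}$$

## III. Upper Bound on the Sum Capacity

A *genie* is a real tuple $\theta=(a_1,b_1,a_2,b_2)$ with $0<b_k<1$ and $a_j^2+b_k^2\le1$ for both $k$. Put

$$\alpha_k=\sqrt{1-b_k^2},\qquad \beta_k=\sqrt{1-a_j^2-b_k^2}.$$

Let $G_1,G_2,N_1,N_2,G$ be standard Gaussian vectors, independent of each other and of the messages. We realize the channel noise and define the genie signal by

$$Z_k=a_kG_k+\sqrt{1-a_k^2}\,N_k,\qquad U_k=cX_k+b_kG_k.$$

**Theorem 1.** *For every sequence of codes with vanishing error probability and every genie,*

$$2nR\le\sum_{k=1}^2\Bigl[h(Y_k)+h(Y_k\mid U_k,W_0)-n\log\bigl(2\pi e\,b_k(\alpha_k+\beta_k)\bigr)\Bigr]+o(n), \tag{4}$$

*where the $o(n)$ term does not depend on the genie.*

*Proof.* For $s>0$ let $H_k(s)=h(cX_k+\sqrt s\,G\mid W_0)$, which is finite. Given $(W_0,W_k)$, the input $X_k$ is known and $U_k$ reveals $G_k$. Fano's inequality therefore gives, up to $o(n)$,

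$$
\begin{aligned}
n(R_0+R_k)&\le I(W_0,W_k;Y_k)=h(Y_k)-H_j(1),\\
nR_k&\le I(W_k;Y_k,U_k\mid W_0)\\
&=H_k(b_k^2)+h(Y_k\mid U_k,W_0)-\tfrac n2\log(2\pi e\,b_k^2)-H_j(1-a_k^2).
\end{aligned}
$$

Add these four inequalities. The left sides sum to $2nR$, and the $H_k$ terms on the right sum to $H_k(b_k^2)-H_k(1)-H_k(1-a_j^2)$.

Now split the genie signal into

$$A=U_k+\alpha_kG,\qquad B=U_k-\beta_kG.$$

Each is $cX_k$ plus Gaussian noise, of variance $1$ and $1-a_j^2$ respectively. The linear map $(U_k,G)\mapsto(A,B)$ has determinant of absolute value $(\alpha_k+\beta_k)^n$. By subadditivity,

$$H_k(1)+H_k(1-a_j^2)\ge h(A,B\mid W_0)=H_k(b_k^2)+\tfrac n2\log\bigl(2\pi e(\alpha_k+\beta_k)^2\bigr). \tag{5}$$

Substituting (5) gives (4). ∎

Step (5) is the replacement for the entropy power inequality. It is an equality when $U_k$, given $W_0$, is white Gaussian with variance $\alpha_k\beta_k$, because $A$ and $B$ are then conditionally independent.

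We next deduce the upper bound of [8]. For $0\le p\le P$, write

$$
\begin{gathered}
t=1+c^2p,\qquad v=p+t+(1+c)^2(P-p),\\
q_k=c^2p+b_k^2,\qquad D_k=(p+t)q_k-(cp+a_kb_k)^2.
\end{gathered}
$$

Let $\mathcal A(p)$ be the set of genies with $\alpha_k\beta_k\ge q_k$ for both $k$. Call a genie *tight at $p$* if both inequalities are equalities. Define

$$f(p,\theta)=\frac12\log\frac vt+\frac14\sum_{k=1}^2\log\frac{D_k}{b_k^2(t-a_k^2)},\qquad g(p)=\inf_{\theta\in\mathcal A(p)}f(p,\theta),$$

with $\inf\emptyset=\infty$. These are the $\mathcal A$, $f$ and $g$ of [8] at $P_1=P_2=p$ and $\operatorname{Var}(\tilde Z_k)=b_k^2$. We omit $b_k=0$, where $f$ is undefined.

Expanding $D_k=p(b_k^2+c^2t-2ca_kb_k)+b_k^2(t-a_k^2)$ gives the identity

$$\frac{D_k}{b_k^2(t-a_k^2)}=\frac{p+t}{t}+\frac{p\,(ct-a_kb_k)^2}{t\,\bigl(tb_k^2-(a_kb_k)^2\bigr)}. \tag{6}$$

**Theorem 2** ([8, Theorem 1]). *The sum capacity satisfies $C\le\sup_{0\le p\le P}g(p)$.*

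*Proof.* Use a given code twice with independent messages, exchanging the two users the second time. This preserves the sum rate and at most doubles the error probability. We may thus assume that $X_1-M_1$ and $X_2-M_2$ have the same power $p$, which may depend on $n$. It suffices to prove $R\le f(p,\theta)+o(1)$ uniformly over $\theta\in\mathcal A(p)$.

Suppose first that $\theta$ is tight at $p$. Each $M_k$ has power at most $P-p$, so $Y_k$ has power at most $v$. After their conditional means given $W_0$ are subtracted, $Y_k$ and $U_k$ have powers $p+t$ and $q_k$ and correlation $cp+a_kb_k$. Linear estimation of the first from the second leaves an error of power $D_k/q_k$. By (3),

$$h(Y_k)+h(Y_k\mid U_k,W_0)\le n\log\Bigl(2\pi e\sqrt{vD_k/q_k}\Bigr).$$

Since $q_k=\alpha_k\beta_k$, we also have

$$q_k(\alpha_k+\beta_k)^2=(q_k+\alpha_k^2)(q_k+\beta_k^2)=t(t-a_j^2).$$

With these two facts, (4) reads $R\le f(p,\theta)+o(1)$.

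For general $\theta\in\mathcal A(p)$, increase $b_1$ and $b_2$ while keeping the products $a_kb_k$ fixed. By (6), this does not increase $f$. The members of $\mathcal A(p)$ obtained in this way form a compact set, because $\alpha_k\beta_k\ge q_k$ forces $b_k^2\le\frac12$. Take one that maximizes $b_1+b_2$.

If it had $\alpha_k\beta_k>q_k$, we could increase $b_k$ slightly. The constraint with index $k$ would still hold, and so would the one with index $j$, since $|a_k|$ does not increase. Hence this genie is tight, and the first case applies. ∎

## IV. Tightness of the Upper Bound under Low Interference

We first record the rate of superposition coding and then compare it with $g$.

**Lemma 3.** *For every $0\le p\le P$,*

$$C\ge r(p):=\frac12\log\frac{v(p+t)}{t^2}.$$

*Proof.* Both transmitters send the same Gaussian codeword of power $P-p$ for $W_0$, and each adds a private Gaussian codeword of power $p$. Each receiver decodes $W_0$ at rate $\frac12\log\frac{v}{p+t}$, treating everything else as noise. It removes that codeword and decodes its private message at rate $\frac12\log\frac{p+t}{t}$. The three rates sum to $r(p)$. ∎

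The next theorem contains [8, Theorem 3] and puts its hypothesis in closed form.

**Theorem 4.** *There exist $a,b\ge0$ with*

$$ab=c(1+c^2P),\qquad a^2+b^2\le1,\qquad c^2P+b^2\le\sqrt{(1-a^2-b^2)(1-b^2)} \tag{7}$$

*if and only if (1) holds. In that case $g(p)=r(p)$ for all $0\le p\le P$.*

The explicit low interference region of [8, Corollary 4] is

$$c(1+c^2P)\le\tfrac12,\qquad c^4P^2+(4c^2P+3)c^2(1+c^2P)^2\le\tfrac12. \tag{8}$$

These are the two inequalities in (7), the last one squared, for $a^2=\frac12$ and $b^2=2c^2(1+c^2P)^2$. Thus (8) implies (1). The inclusion is strict: (8) forces $c^2P\le1/\sqrt2$, while (1) allows $c^2P$ close to $1$ when $c$ is small.

### A. Proof of Theorem 4

For $x>0$, let $\theta_x=(a,b,a,b)$ with $b=\sqrt{x/(1+x)}$ and $a=ct/b$, where $t=1+c^2p$ as before. We drop the index $k$ for these symmetric tuples.

**Lemma 5.** *We have $\theta_x\in\mathcal A(p)$ if and only if*

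$$t(1+x)(1+c^2/x)\le2, \tag{9}$$

*and equality in (9) makes $\theta_x$ tight at $p$. Such an $x$ exists if and only if $(1+c)^2t\le2$, and it can then be chosen to give equality.*

*Proof.* Here $\alpha^2=1/(1+x)$ and $q=t-\alpha^2$, so

$$\alpha^2(\alpha^2-a^2)-q^2=2t\alpha^2-t^2-a^2\alpha^2=t\alpha^2\bigl[2-t(1+x)(1+c^2/x)\bigr].$$

The left side is nonnegative exactly when $\beta^2=\alpha^2-a^2\ge0$ and $\alpha\beta\ge q$, and it vanishes exactly when $\alpha\beta=q$. This proves the first assertion.

If $c>0$, the range of $(1+x)(1+c^2/x)=(1+c)^2+(x-c)^2/x$ is $[(1+c)^2,\infty)$, which proves the second. If $c=0$, then $t=1$ and $x=1$ gives equality. ∎

For $c>0$, the solutions of (7) are precisely the tuples $\theta_x\in\mathcal A(P)$, so Lemma 5 shows that (7) is solvable exactly under (1). For $c=0$, (1) holds and $a=b=0$ solves (7).

By (6), $f(p,\theta)\ge r(p)$ for every genie, with equality when $a_kb_k=ct$ for both $k$. Under (1) we have $(1+c)^2t\le2$ for every $p\le P$, so Lemma 5 supplies such a genie in $\mathcal A(p)$. Hence $g(p)=r(p)$. ∎

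## V. Optimal Rate of the Common Message

Sending no common message and treating interference as noise at full power achieves

$$r(P)=\log\Bigl(1+\frac{P}{1+c^2P}\Bigr).$$

**Theorem 6.** *We have $C=r(P)$ if and only if (1) holds. In particular, under (1), and hence under either (7) or (8), the sum capacity is attained with $R_0=0$.*

This contains the conclusion of [8, Theorem 8]. We prove the converse directly from Theorem 1.

*Proof.* Set $t=1+c^2P$ and assume (1). By Lemma 5 with $p=P$, choose $x>0$ with equality in (9), that is, with $t(x+c^2)=2b^2$. Use the genie $\theta_x$. It satisfies $\alpha\beta=q=t-\alpha^2$, so

$$b(\alpha+\beta)=tb/\alpha=t\sqrt x.$$

By Theorem 1, the bound $C\le\log\frac{P+t}{t}=r(P)$ will follow once we show that every code satisfies

$$h(Y_k)+h(Y_k\mid U_k,W_0)\le n\log\bigl(2\pi e\sqrt x\,(P+t)\bigr). \tag{10}$$

Let $\lambda=c(P+t)/q$ and $V_k=Y_k-\lambda U_k$. From $q=c^2P+b^2$ and $xq=xt-b^2$ we get

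$$(1-x)q=c^2P+2b^2-xt=c^2(P+t).$$

Thus $1-c\lambda=x$, and

$$V_k=xX_k+cX_j+(Z_k-\lambda bG_k).$$

If the inputs had power exactly $P$ and zero correlation, then $Y_k$ and $U_k$ would have powers $P+t$ and $q$ and correlation $cP+ab=c(P+t)$. The power of $V_k$ would be $(1-c\lambda)(P+t)=x(P+t)$. The actual inputs have power at most $P$ and some correlation $\rho$, so

$$\tfrac1nE\|Y_k\|^2\le P+t+2c\rho,\qquad \tfrac1nE\|V_k\|^2\le x(P+t+2c\rho).$$

Now $\rho$ is also the correlation of $M_1$ and $M_2$. Since $\|y+z\|^2\ge4\langle y,z\rangle$, the conditional mean $E[V_k\mid W_0]=xM_k+cM_j$ has power at least $4xc\rho$. Subtracting it leaves

$$\tfrac1nE\bigl\|V_k-E[V_k\mid W_0]\bigr\|^2\le x(P+t-2c\rho).$$

Apply (3) to $h(Y_k)$, and to $h(Y_k\mid U_k,W_0)$ with the estimate $\lambda U_k+E[V_k\mid W_0]$. Because

$$(P+t+2c\rho)\cdot x(P+t-2c\rho)\le x(P+t)^2,$$

we obtain (10). Together with Lemma 3, this gives $C=r(P)$.

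Conversely, differentiating the formula in Lemma 3 at $p=P$ gives

$$2r'(P)=\frac{-2c+1+c^2}{P+t}-\frac{2c^2}{t}=\frac{2-(1+c)^2t}{t(P+t)}.$$

If (1) fails, this derivative is negative, so $C\ge r(p)>r(P)$ for $p$ slightly below $P$. ∎

## VI. Conclusion

The upper bound, tightness theorem and capacity formula of Geng and Liu all follow from Fano's inequality, subadditivity and the Gaussian maximum entropy bound, together with superposition coding. For the symmetric channel, treating interference as noise at full power with no common message is optimal exactly when $(1+c)^2(1+c^2P)\le2$. Outside this region, giving a small amount of power to the common message does strictly better. We do not determine the sum capacity there.
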